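\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\E}{\mathbb E}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\Rset}{\mathbb R}
\newcommand{\sE}{\mathcal E}
\newcommand{\sF}{\mathcal F}
\newcommand{\sM}{\mathcal M}
\newcommand{\sR}{\mathcal R}
\newcommand{\sX}{\mathcal X}
\newcommand{\sfL}{\mathsf L}
\newcommand{\sfp}{\mathsf p}
\newcommand{\sfd}{\mathsf d}
\newcommand{\brho}{{\boldsymbol\rho}}
\newcommand{\one}{\mathbf 1}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\e}{\epsilon}
\newcommand{\MILD}{\textsc{mild}}

\title{Stationary Deferral:\\ Tight Consistency Bounds for Imbalanced Margins}
\author{Claude}
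\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \MILD\ algorithm for learning to defer handles expert imbalance by
giving each of $p$ experts its own margin in a logistic loss. We ask
what the resulting scores encode, and how reliably it can be extracted.
The scores define a Markov chain on the experts, and training fits the
\emph{stationary distribution} of this chain to the expected rewards.
Routing to the highest score is therefore inconsistent for unequal
margins, contrary to the guarantee stated for \MILD. We show that
routing to the largest stationary probability is consistent without any
retraining. Its bound, $\sqrt{(4\kappa-2)t}$, depends only on the ratio
$\kappa$ of the extreme margins and is tight up to an absolute constant.
Decisions that pool many experts behave differently. When $s$ experts
enter a comparison, the optimal worst-case bound is of order
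$\sqrt{\kappa s^{\theta}t}$, with $\theta=(\kappa-1)/(\kappa+1)$. We
also determine the dependence on $s$ for every individual margin vector.
Finally, we show that for fixed $\kappa$, the asymptotic variance of the
empirical minimizer exceeds the Cram\'er--Rao bound by a worst-case
factor $\Theta(p^{2\theta})$. Both polynomial factors disappear when the
margins are equal.
\end{abstract}

\section{Introduction}

In \emph{two-stage learning to defer}, a router assigns each input to
one of $p$ fixed experts, such as language models of different sizes, so
as to trade accuracy against cost \citep{twostage}. Often a few experts
are the best choice on most inputs, and the router learns to neglect the
others. \citet{mild} address this \emph{expert imbalance} with \MILD, an
algorithm that trains a score vector $u\in\Rset^p$ with the loss
\begin{equation}
\label{eq:loss}
\wt\ell_\brho(u,k)=\log\sum_{j=1}^p\exp\Big(\frac{u_j-u_k}{\rho_k}\Big).
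\end{equation}
The margin $\rho_k$ is chosen near the cube root of the frequency of
expert $k$. The same loss is used in long-tailed classification (see
Appendix~\ref{app:related}).

When the margins are equal, the scores have a familiar meaning. Their
softmax estimates a conditional distribution, and by Pinsker's
inequality this estimate supports every bounded cost-sensitive decision,
with a guarantee that does not depend on $p$. When the margins differ,
the same scores define up to $p$ different softmax distributions, one
for each margin, and there is no reason to prefer any of them. What do
the scores of \MILD\ estimate?

The answer determines how a trained router should be used.
\citet[Theorem~5.1]{mild} state that selecting the highest score
satisfies a consistency bound $\sqrt{2t}$ for all margins. As we will
see, this fails already for two experts. One may also want to use the
scores for other decisions, for example to compare one specialist with a
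whole pool of generalists. Can optimal decisions be recovered from the
scores, and does the guarantee remain independent of the number of
experts?

\textbf{Our contributions.} Let $\kappa$ be the ratio of the largest
margin to the smallest, and let $\theta=(\kappa-1)/(\kappa+1)$. We show
that the $p$ softmax distributions should be read as the transition
probabilities of a Markov chain, and that every consistent decision rule
must act on its stationary distribution (Section~\ref{sec:chain}). In
Section~\ref{sec:deferral}, we prove that this rule satisfies the bound
$\sqrt{(4\kappa-2)t}$ for deferral. Section~\ref{sec:cost} contains our
main result. For general cost-sensitive decisions, and for every margin
vector, we give upper and lower bounds that agree up to a factor
independent of the number of experts. In the worst case they agree up to
an absolute constant and are of order $\sqrt{\kappa p^\theta t}$. In
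Section~\ref{sec:efficiency}, we show that the same exponent governs
statistical efficiency. To our knowledge, the consistency bounds
previously established for \eqref{eq:loss} cover only two classes
\citep{scott} or equal margins \citep{cross,gca}.

\section{Preliminaries}
\label{sec:pre}

Let $\sX$ be the input space and $[p]=\{1,\ldots,p\}$, $p\ge2$, the set
of experts. Expert $k$ has cost $c_k(x,y)\in[0,1]$ on a labeled example
$(x,y)$. \MILD\ converts costs into rewards, either $\ov c_k=1-c_k$ or
$\ov c_k=\sum_{j\ne k}c_j$, and minimizes the expectation of
$\sum_k\ov c_k(x,y)\,\wt\ell_\brho(f(x),k)$ over a set $\sF$ of
functions $f\colon\sX\to\Rset^p$. Let $r_k(x)=\E[\ov c_k(x,y)\mid x]$.
For both types of rewards, the conditional regret of deferring to expert
$b$ is $\max_a r_a(x)-r_b(x)$.

Following \citet{mild}, we pass to the input-expert domain by writing
$r_k(x)=C(x)\,\sfp(k|x)$, with $C(x)=\sum_kr_k(x)$. The surrogate loss
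becomes $\wt\sfL_\brho(f,x,k)=C(x)\wt\ell_\brho(f(x),k)$. Unless stated
otherwise, the rewards are scaled so that $C(x)\le1$. Ordinary
classification is the case $C\equiv1$. For $r\in\Rset_+^p$, define the
conditional surrogate error and regret by
\[
L_r(u)=\sum_kr_k\,\wt\ell_\brho(u,k),\qquad
\Delta_r(u)=L_r(u)-\inf_{u'\in\Rset^p}L_r(u').
\]
We assume that $\sF$ is \emph{complete}, that is,
$\{f(x)\colon f\in\sF\}=\Rset^p$ for all $x$. Let $\sE$, $\sE^*$ and
$\sM$ denote the expected loss, its infimum over $\sF$, and the
minimizability gap, which is $\sE^*$ minus the expected pointwise infimum
\citep{cross}. Then
\[
\wt\sR(f):=\sE_{\wt\sfL_\brho}(f)-\sE^*_{\wt\sfL_\brho}(\sF)
+\sM_{\wt\sfL_\brho}(\sF)=\E_x\big[\Delta_{r(x)}(f(x))\big].
\]

A \emph{cost function} is a map $c(x,k,k')\in[0,1]$ with $c(x,k,k)=0$.
The error of a decision function $\sfd\colon\sX\to[p]$ is
$\E_x[\sum_kr_k(x)c(x,k,\sfd(x))]$, and $\sR_c(\sfd)$ denotes its excess
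over the Bayes error. The choice $c=1_{k\ne k'}$ gives the excess
deferral error $\sR_{\rm def}$. Throughout, the scores are trained with
$\wt\sfL_\brho$, and $c$ is used only when decisions are made.

A \emph{rule} maps $(x,f(x))$ to a decision $\sfd(x)$. It may depend on
$c$ and $\brho$, but not on the distribution. A rule \emph{admits the
bound} $\Gamma$ if $\Gamma$ is non-decreasing, $\Gamma(0)=0$, and
$\sR_c(\sfd)\le\Gamma(\wt\sR(f))$ for all distributions and all
$f\in\sF$. This is an $\sF$-consistency bound, since the target
estimation error plus its minimizability gap is at most $\sR_c$.

We number the experts so that $\rho_1\ge\cdots\ge\rho_p>0$, and write
\[
\kappa_j=\frac{\rho_j}{\rho_p},\qquad
\theta_j=\frac{\rho_j-\rho_p}{\rho_j+\rho_p},\qquad
\kappa=\kappa_1,\qquad\theta=\theta_1.
\]

\section{Markov Chain Formulation}
\label{sec:chain}

In this section, we identify the quantity that the scores estimate. For
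$u\in\Rset^p$, define
\[
P_u(k,j)=\frac{e^{u_j/\rho_k}}{\sum_ie^{u_i/\rho_k}},\qquad
Q_u(k,j)=\frac{P_u(k,j)-1_{j=k}}{\rho_k}.
\]
The matrix $Q_u$ generates a continuous-time Markov chain. The chain
waits at expert $k$ for a mean time $\rho_k$, and then draws the next
expert from the softmax at temperature $\rho_k$. Since $P_u$ is positive,
there is a unique probability vector $\pi(u)$ with $\pi(u)Q_u=0$. It is
positive and depends smoothly on $u$. For equal margins, it is the usual
softmax.

\begin{lemma}
\label{lem:link}
Let $r\in\Rset_+^p$ be nonzero.
\begin{enumerate}
\item[(a)] A vector $u$ minimizes $L_r$ if and only if
$\pi(u)=r/\sum_kr_k$. A minimizer exists if $r$ is positive.
\item[(b)] For all $u$, we have $u_a>u_b$ if and only if
$\pi_a(u)/\rho_a>\pi_b(u)/\rho_b$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:tools}. By the lemma, the highest
score of the population minimizer is at $\argmax_kr_k/\rho_k$. With
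cube-root margins, this is the decision targeted by logit adjustment
with exponent $1/3$ \citep{menon}. It is not the optimal deferral.

For example, take a single input, two experts with expected costs $0.4$
and $0.6$, and $\brho=(2,1)$. Both types of rewards give $r=(0.6,0.4)$.
The exact minimizer of the surrogate gives expert~2 the higher score,
and its excess deferral error is $0.2$. Thus Theorem~5.1 of \citet{mild}
and its two corollaries do not hold for unequal margins. Their proof
uses a perturbation that preserves $\sum_je^{u_j}$, and treats it as
preserving every sum $\sum_je^{u_j/\rho_k}$. For two experts, the failure
can also be deduced from the calibration criterion of \citet{scott}.
Their margin bound is not affected.

Lemma~\ref{lem:link} also indicates a remedy. The \emph{stationary rule}
is
\begin{equation}
\label{eq:rule}
\sfd_f(x)\in\argmin_{k'\in[p]}\sum_k\pi_k(f(x))\,c(x,k,k').
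\end{equation}
For deferral, it selects $\argmax_k\pi_k(f(x))$. Up to tie-breaking,
\emph{no other rule admits any bound}: if $r(x)=\pi(f(x))$, then the
surrogate regret at $x$ is zero, so the decision must be optimal for
$\pi(f(x))$. The rule requires no retraining. If the margins take $n$
distinct values, experts with the same margin can be merged into one
state, and $\pi(u)$ is obtained in $O(pn+n^3)$ operations.

\section{Hypothesis-Set Dependent Guarantees}

We now bound the error of the stationary rule when the surrogate is only
approximately minimized. The difficulty is that the chain can mix slowly
when $p$ is large, so that a small change in the loss can hide a large
change in $\pi(u)$.

\subsection{Deferral}
\label{sec:deferral}

Slow mixing does not affect the comparison of two experts.

\begin{theorem}[$\sF$-consistency bound for deferral]
\label{thm:deferral}
Let $r\in\Rset_+^p$ and $u\in\Rset^p$. If $r_a>r_b$ and
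$\pi_a(u)\le\pi_b(u)$, then
\begin{equation}
\label{eq:pair}
(r_a-r_b)^2\le(4\kappa-2)(r_a+r_b)\,\Delta_r(u).
\end{equation}
Consequently, for all $f\in\sF$, the stationary rule satisfies
\[
\sR_{\rm def}(\sfd_f)\le\sqrt{(4\kappa-2)\,\wt\sR(f)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:deferral}. At $\kappa=1$, we recover
the bound $\sqrt{2t}$ for the logistic loss \citep{cross}.
Inequality~\eqref{eq:pair} needs no normalization of $r$. With the
unscaled rewards $1-c_k$, we have $r_a+r_b\le2$, which gives the bound
$\sqrt{(8\kappa-4)t}$ for any number of experts. Since \eqref{eq:pair}
holds for every pair, the guarantee also applies when only a subset of
the experts is available at test time.

\subsection{General Cost-Sensitive Decisions}
\label{sec:cost}

We say that $c$ has \emph{width} at most $s$ if, for all $x$, $a$ and
$b$, there are at most $s$ indices $k$ with $c(x,k,a)\ne c(x,k,b)$.
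Deferral has width $2$, and every cost function has width at most $p$.
For $2\le s\le p$, define
\[
M_s(\brho)=\max_{1\le j<s}\,j^{\theta_j}.
\]

\textbf{A. Upper bound.} The following result holds for every margin
vector.

\begin{theorem}[$\sF$-consistency bound for cost-sensitive decisions]
\label{thm:upper}
Let $c$ have width at most $s$. Then, for all $f\in\sF$, the stationary
rule satisfies
\[
\sR_c(\sfd_f)\le15\sqrt{\kappa\,M_s(\brho)\,\wt\sR(f)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The exponent comes from an
inequality for softmax distributions. If two of them have the same $n$
scores, and their temperatures have ratio $\kappa$, then they share a
mass of at least $1/(1+n^\theta)$ (Lemma~\ref{lem:overlap}).

\textbf{B. Lower bound.} For $1\le n<p$, consider the task of deciding
whether expert $p$ outweighs the pool of experts $1,\ldots,n$:
\[
c^{(n)}(x,k,k')=1_{k=p}\,1_{k'\ne p}+1_{k\le n}\,1_{k'=p}.
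\]
This cost function has width $n+1$. For $n=p-1$, the task is to test
whether $\sfp(p|x)>1/2$, a confidence test of the kind used in
classification with abstention.

\begin{theorem}[Lower bound for all rules]
\label{thm:lower}
Fix any $\brho$ and $1\le n<p$. If some rule admits the bound $\Gamma$
for $c^{(n)}$, then for all $t>0$,
\[
\Gamma(t)\ge\min\Big\{1,\ \tfrac12\sqrt{\kappa_n\,n^{\theta_n}\,t}\Big\}.
\]
The same inequality with $n=1$ holds for the deferral loss.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It follows that the constant
in Theorem~\ref{thm:deferral} is optimal up to a factor of $4$. Taking
the best $n<s$ in Theorem~\ref{thm:lower} gives the following
characterization.

\begin{corollary}
\label{cor:tight}
Let $\Lambda_s(\brho)$ be the smallest $\Lambda$ such that every cost
function of width at most $s$ has a rule admitting the bound
$\Lambda\sqrt t$. Then, for every $\brho$,
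\[
\tfrac12\sqrt{M_s(\brho)}\le\Lambda_s(\brho)
\le15\sqrt{\kappa M_s(\brho)}.
\]
Moreover, the supremum of $\Lambda_s(\brho)$ over margin vectors with
ratio $\kappa$ lies between $\frac12\sqrt{\kappa(s-1)^\theta}$ and
$15\sqrt{\kappa(s-1)^\theta}$. The lower estimate holds whenever
$\rho_1=\cdots=\rho_{s-1}$.
\end{corollary}

\textbf{C. Consequences.} For bounded $\kappa$, a guarantee independent
of $p$ holds for all costs if and only if $M_p(\brho)$ stays bounded.
This is the case when only a bounded number of experts have a margin
above the minimum. It is not the case for common long-tailed profiles.
Let $\rho_j\propto m_j^{1/3}$, where $m_j$ is the frequency of expert
$j$. If the frequencies decay geometrically with a fixed ratio
$m_1/m_p$, then $M_p=p^{\theta-o(1)}$. Under a Zipf law
$m_j\propto j^{-z}$ with $z>0$, we have $M_p=p^{1-o(1)}$. Both estimates
follow by taking $j=\lfloor p/\log p\rfloor$.

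One could instead retrain with the weighted loss
$a_k\wt\ell_\brho(u,k)$, where $a_k\in[1,A]$. The weights $a_k=\kappa_k$
cancel the bias of the highest score, as in the binary construction of
\citet{scott}. However, bounded weights cannot change the exponent. Given
a probability vector $r$ and a cost function $c$, consider the weighted
problem with probabilities proportional to $r_k/a_k$ and costs
$a_kc(x,k,k')/A$. Its surrogate regret is at most $A\Delta_r(u)$, and its
target regret is at least $1/A$ times the original one. A bound $\Gamma$
for the weighted loss thus yields the bound $A\Gamma(At)$ for the
unweighted loss on single-input distributions with $C=1$. These are the
only distributions used to prove Theorem~\ref{thm:lower}.

\section{Statistical Efficiency}
\label{sec:efficiency}

The constant in a consistency bound changes if the surrogate is
rescaled. We now show that $\theta$ also governs a quantity that does
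not, namely the variance of the empirical minimizer.

Let $\sX$ be finite and $C\equiv1$, and suppose that we observe $m$
independent pairs $(x,k)$. This is the setting of classification, or of
deferral with one-hot rewards. Let $f_w(x)=f_0(x)+\Phi(x)w$, with
$w\in\Rset^d$. We assume that no $w\ne0$ makes $\Phi(x)w$ a constant
vector for almost every $x$. We also assume that
$\sfp(\cdot|x)=\pi(f_{w^*}(x))$ for some $w^*$. By
Lemma~\ref{lem:link}, this says that $f_{w^*}$ minimizes the surrogate
error over all functions.

Let $\ov H$ be the expected Hessian, and $\ov V$ the covariance of the
gradient, of $w\mapsto\wt\ell_\brho(f_w(x),k)$ at $w^*$. Let $\ov J$ be
the Fisher information of the model $w\mapsto\pi(f_w(x))$ at $w^*$. The
loss is smooth and convex, and $\ov H\succ0$. Hence the empirical
minimizer $\widehat w$ satisfies
\[
\sqrt m\,(\widehat w-w^*)\Rightarrow N(0,\Sigma),\qquad
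\Sigma=\ov H^{-1}\,\ov V\,\ov H^{-1},
\]
whereas one scoring step on the likelihood attains the covariance
$\ov J^{-1}$ \citep[Chapter~5]{vaart}. For equal margins,
$\Sigma=\ov J^{-1}$.

\begin{theorem}[Loss of efficiency]
\label{thm:efficiency}
In every such model, $\Sigma\preceq64\,\kappa^2p^{2\theta}\,\ov J^{-1}$.
Conversely, let $p$ be even, with half of the margins equal to $\kappa$
and half equal to $1$. Then there is such a model, with two inputs and
$d=1$, in which $\Sigma\ge\frac14(p/2)^{2\theta}\,\ov J^{-1}$.
\end{theorem}

The proof is in Appendix~\ref{app:efficiency}. For a frequency ratio of
$100$, cube-root margins give $\kappa\approx4.64$ and
$\theta\approx0.645$. With $p=1000$, the empirical minimizer can then
need, asymptotically, over $750$ times as many examples as an efficient
estimator in the same model.

\section{Conclusion}

Scores trained with imbalanced margins estimate the expected rewards
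through the stationary distribution of a Markov chain. Using this
distribution makes \MILD\ consistent for deferral, with a bound that does
not depend on the number of experts. For pooled decisions and for
parameter estimation, unequal margins carry a polynomial cost, whose
exponent we have determined. Our lower bounds are worst-case statements,
and we have not evaluated the stationary rule experimentally.

\appendix

\section{Related Work}
\label{app:related}

\textbf{Imbalanced margins and deferral.} The closest earlier analysis
is that of \citet{scott}. For two classes and a convex $\phi$ with
$\phi'(0)<0$, he shows that the partial losses $\phi(t)$ and
$\beta\phi(-\gamma t)$ are calibrated exactly when $\beta=1/\gamma$, and
he derives regret bounds. The multi-class loss \eqref{eq:loss} appears
as importance tempering in \citet{lu} and as the label-dependent
temperature loss in \citet{behnia}. Both papers study the geometry of
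interpolating solutions. The cube-root rule is due to \citet{immax}, who
prove consistency bounds for the non-convex ramp version of the loss.
\citet{gca} combine margins with class weights, and set all margins to
one in their consistency analysis. \citet{liu} and \citet{montreuil}
study the effect of the number of experts on other, single-stage
deferral surrogates.

\textbf{Probability estimation.} Recovering probabilities from the
first-order condition of a loss is the basic idea of proper composite
losses \citep{williamson}. \citet{wang} use it for
permutation-equivariant losses of score differences, a family that
excludes \eqref{eq:loss} for unequal margins. Stationary distributions
serve as probability estimates in pairwise coupling \citep{wu}, and
\citet{maystre} read the likelihood equations of choice models as balance
equations. Lemma~\ref{lem:link} applies these ideas to \eqref{eq:loss}.
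General regret bounds for proper losses are expressed through the
curvature of the Bayes risk \citep{tan,bao}. Here the Bayes risk is
defined only implicitly, and our contribution is to determine that
curvature in the directions relevant to each type of decision.

\textbf{Markov chain tools.} The right-hand side of \eqref{eq:dv} below
is a form of the functional of \citet{dv}. Inequalities comparing such
functionals with distances to stationarity are studied by
\citet{guillin}. The scalar estimate in Appendix~\ref{app:deferral} is a
version of the two-state Hoeffding bound of \citet{leon}, and
Appendix~\ref{app:upper} uses the splitting technique of
\citet{nummelin}. We prove the forms that we need.

\section{Basic Tools and Proof of Lemma~\ref{lem:link}}
\label{app:tools}

Dividing all scores and margins by $\rho_p$ changes neither the loss nor
$\pi$. In all proofs, we therefore assume $\rho_p=1$, so that
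$\rho_k=\kappa_k\in[1,\kappa]$. We omit $u$ from the notation when it is
fixed, and set $q_k=\pi_k/\rho_k$. The equation $\pi Q=0$ then reads
$qP=q$. For a measure $\nu$, we write $\nu(g)=\sum_k\nu_kg_k$. Products
and quotients of vectors are taken coordinatewise.

\begin{proof}[Proof of Lemma~\ref{lem:link}]
The gradient of $\wt\ell_\brho(\cdot,k)$ at $u$ is the $k$th row of
$Q_u$, so $\nabla L_r(u)=rQ_u$. Since $L_r$ is convex, this proves the
first claim of (a). The function $L_r$ is invariant under adding a
constant to all scores, and
$L_r(u)\ge\sum_kr_k(\max_ju_j-u_k)/\rho_k$. For positive $r$, it is thus
coercive on $\{u\colon\max_ju_j=0\}$ and has a minimizer. For (b), we have
\[
q_j=\sum_kq_k\,\frac{e^{u_j/\rho_k}}{\sum_ie^{u_i/\rho_k}}.
\]
For fixed $u$, the right-hand side is one strictly increasing function,
the same for all $j$, evaluated at $u_j$.
\end{proof}

For a nonempty $S\subseteq[p]$ and $\tau\ge1$, let $G^S_\tau$ be the
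distribution on $S$ proportional to $e^{u_j/\tau}$. For $k\in[p]$ and
$j\in S$, let $P^S(k,j)$ be the probability that the discrete chain $P$,
started at $k$, is at $j$ at the first positive time at which it is in
$S$. Conditioning on the first step gives
\begin{equation}
\label{eq:first}
P^S(k,j)=P(k,j)+\sum_{i\notin S}P(k,i)P^S(i,j).
\end{equation}

\begin{lemma}[Restriction to a subset]
\label{lem:trace}
The following statements hold.
\begin{enumerate}
\item[(a)] The row $P^S(k,\cdot)$ is a convex combination of the
distributions $G^S_{\rho_i}$ with $i=k$ or $i\notin S$.
\item[(b)] The restriction of $q$ to $S$ is invariant for $P^S$.
\item[(c)] For all $r\in\Rset^p_+$ and all positive $\psi\in\Rset^S$,
\begin{equation}
\label{eq:dv}
\Delta_r(u)\ge-\sum_{k\in S}\frac{r_k}{\rho_k}
\log\frac{(P^S\psi)_k}{\psi_k}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the time of the jump into $S$ and on the state $i$ from
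which it is made. Then $i=k$ or $i\notin S$, and the endpoint has law
$G^S_{\rho_i}$. This proves (a).

Extend any $\psi\in\Rset^S$ to $[p]$ by setting $\psi_i=(P^S\psi)_i$ for
$i\notin S$. By \eqref{eq:first}, $(P\psi)_k=(P^S\psi)_k$ for every $k$.
In particular, $P\psi=\psi$ outside $S$. Hence
$0=q(P\psi-\psi)=\sum_{k\in S}q_k(P^S\psi-\psi)_k$, which proves (b).

If $\psi$ is positive, so is its extension. Since $\rho_k\ge1$, Jensen's
inequality gives
\[
\wt\ell_\brho(u+\log\psi,k)-\wt\ell_\brho(u,k)
=\log\sum_jP(k,j)\Big(\frac{\psi_j}{\psi_k}\Big)^{1/\rho_k}
\le\frac1{\rho_k}\log\frac{(P\psi)_k}{\psi_k}.
\]
The right-hand side vanishes for $k\notin S$. Now (c) follows from
$\Delta_r(u)\ge L_r(u)-L_r(u+\log\psi)$.
\end{proof}

\begin{lemma}[Overlap of softmax distributions]
\label{lem:overlap}
Fix $S$ and $\tau\ge1$. Let $\nu=\min(G^S_1,G^S_\tau)$ coordinatewise,
and let $\omega=\nu(S)$.
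\begin{enumerate}
\item[(a)] $G^S_{\tau'}\ge\nu$ for all $\tau'\in[1,\tau]$.
\item[(b)] If $U\subseteq S$ has $n\ge1$ elements, then
$\omega\ge G^S_\tau(U)\big/\big(1+n^{(\tau-1)/(\tau+1)}\big)$.
\item[(c)] The $G^S_\tau$-mass of the $n$ highest-scoring elements of $S$
is non-increasing in $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $j$, the function $\beta\mapsto\log G^S_{1/\beta}(j)$ is concave.
Its minimum on $[1/\tau,1]$ is therefore at an endpoint, which proves (a).

For (b), write $g=G^S_\tau$ and $\mu=g(U)$. We may assume $\omega<\mu$.
Let $y=\omega/(\mu-\omega)$ and $A=\{j\in S\colon G^S_1(j)\ge g_j\}$. The
set $A$ is nonempty, and $\omega=g(A)+G^S_1(S\setminus A)$. Since $G^S_1$
is proportional to $g^\tau$,
\[
y\ge\frac{G^S_1(S\setminus A)}{G^S_1(A)}
\ge\frac{\sum_{j\in U\setminus A}g_j^\tau}{\sum_{j\in A}g_j^\tau}
\ge\frac{n^{1-\tau}(\mu-\omega)^\tau}{\omega^\tau}
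=n^{1-\tau}y^{-\tau}.
\]
The third inequality uses the power mean inequality, together with
$g(U\setminus A)\ge\mu-\omega$ and $g(A)\le\omega$. Thus
$y\ge n^{-(\tau-1)/(\tau+1)}$, which is equivalent to (b).

For (c), let $U$ consist of the $n<|S|$ highest-scoring elements. Shift
the scores so that they are nonnegative on $U$ and nonpositive on
$S\setminus U$. Then $\sum_{U}e^{u_j/\tau}$ is non-increasing in $\tau$,
and $\sum_{S\setminus U}e^{u_j/\tau}$ is non-decreasing.
\end{proof}

\section{Deferral Bound: Proof of Theorem~\ref{thm:deferral}}
\label{app:deferral}

\begin{proof}
Let $S=\{a,b\}$, $\alpha=P^S(a,b)$, $\gamma=P^S(b,a)$ and
$\sigma=1/(2\kappa)$. Every $G^S_\tau$ gives mass at least $1/2$ to an
expert with the higher score. Hence $\max(\alpha,\gamma)\ge1/2$, by
Lemma~\ref{lem:trace}(a). By Lemma~\ref{lem:trace}(b),
$\pi_a\alpha/\rho_a=\pi_b\gamma/\rho_b$. As $\pi_a\le\pi_b$, we get
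$\alpha/\rho_a\ge\gamma/\rho_b$, and therefore $\alpha/\rho_a\ge\sigma$.
Thus, for some $\mu\ge1$,
\[
\alpha=\mu\rho_a\sigma,\qquad\gamma\le\mu\rho_b\sigma.
\]
Let $\phi(\lambda)=\log(1-\sigma+\sigma e^\lambda)$. Apply \eqref{eq:dv}
with $\psi_a=e^\lambda$ and $\psi_b=1$, where $\lambda\ge0$. Bernoulli's
inequality, with the exponents $\mu\rho_a\ge1$ and $\mu\rho_b\ge1$, gives
\begin{align*}
\Delta_r(u)
&\ge-\frac{r_a}{\rho_a}\log\big(1+\alpha(e^{-\lambda}-1)\big)
-\frac{r_b}{\rho_b}\log\big(1+\gamma(e^{\lambda}-1)\big)\\
&\ge\mu\big[-r_a\phi(-\lambda)-r_b\phi(\lambda)\big]
=\mu\big[(r_a-r_b)z-(r_a+r_b)y\big],
\end{align*}
where $y$ and $z$ are defined by $\phi(\pm\lambda)=y\pm z$. As $\lambda$
ranges over $[0,\infty)$, so does $z$.

By the definition of $\phi$, we have
$(e^{y+z}-1+\sigma)(e^{y-z}-1+\sigma)=\sigma^2$. Expanding this identity
and using the convexity of the exponential, with $\sigma\le1/2$, we obtain
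\[
e^{z^2/2}\ge\cosh z=\frac{e^y+(1-2\sigma)e^{-y}}{2(1-\sigma)}
\ge\exp\Big(\frac{\sigma y}{1-\sigma}\Big)
=\exp\Big(\frac{y}{2\kappa-1}\Big).
\]
Hence $y\le(2\kappa-1)z^2/2$. Choosing
$z=(r_a-r_b)/((2\kappa-1)(r_a+r_b))$ and using $\mu\ge1$ proves
\eqref{eq:pair}.

For the second claim, apply \eqref{eq:pair} at each $x$ with positive
conditional regret, with $a\in\argmax_kr_k(x)$ and $b=\sfd_f(x)$. Then
use $r_a+r_b\le C(x)\le1$, take expectations, and apply Jensen's
inequality.
\end{proof}

\section{Cost-Sensitive Bound: Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\begin{proof}
Fix $x$, and write $r=r(x)$, $u=f(x)$ and $M=M_s(\brho)$. Let $a$ be a
Bayes decision at $x$, and let $h_k=c(x,k,\sfd_f(x))-c(x,k,a)$. Then
$\|h\|_\infty\le1$, the support of $h$ has at most $s$ elements, and
$\pi(h)\le0$ by \eqref{eq:rule}. The conditional regret is
$\e=r(h)\in[0,1]$. By Jensen's inequality, it suffices to prove
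\begin{equation}
\label{eq:goal}
\Delta_r(u)\ge\frac{\e^2}{216\,\kappa M}.
\end{equation}
Let $S$ be the union of $[s-1]$ and the support of $h$, so that
$|S|\le2s-1$.

\emph{Step 1: a common component of the transitions.} Let $j\in[s-1]$ be
the smallest index such that the $j$ highest-scoring elements of $S$ have
$G^S_{\rho_j}$-mass at least $1/3$. Such an index exists, because
$(s-1)/(2s-1)\ge1/3$. Let $\nu=\min(G^S_1,G^S_{\rho_j})$ and
$\omega=\nu(S)$. By Lemma~\ref{lem:overlap}(b),
\[
\omega\ge\frac1{3(1+j^{\theta_j})}\ge\frac1{6M}.
\]
Let $B=[j-1]\subset S$, which may be empty. Every $i\notin B$, and in
particular every $i\notin S$, has $\rho_i\le\rho_j$.
Lemmas~\ref{lem:trace}(a) and \ref{lem:overlap}(a) therefore give
\begin{equation}
\label{eq:minor}
P^S(i,\cdot)\ge\nu\qquad\text{for all }i\in[p]\setminus B.
\end{equation}
Every $k\in B$ has $\rho_k\ge\rho_{j-1}$. The mass of $B$ is at most that
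of the $j-1$ highest-scoring elements of $S$. The minimality of $j$ and
Lemma~\ref{lem:overlap}(c) thus give
\begin{equation}
\label{eq:exit}
P(k,B)\le G^S_{\rho_k}(B)<1/3\qquad\text{for all }k\in B.
\end{equation}

\emph{Step 2: splitting.} From here on, vectors and matrices are indexed
by $S$. Set $\chi_k=1$ for $k\in S\setminus B$ and
$\chi_k=P(k,[p]\setminus S)$ for $k\in B$. Define
\[
P_0(k,i)=P^S(k,i)-\chi_k\nu_i.
\]
By \eqref{eq:first} and \eqref{eq:minor}, $P_0$ is nonnegative, and
$P_0(k,i)\ge P(k,i)$ for $k\in B$. Since $(I-P_0)\one=\omega\chi$, we have
$\one-P_0^2\one=\omega(\chi+P_0\chi)$. The $k$th coordinate of
$\chi+P_0\chi$ is at least $1$ if $k\notin B$. If $k\in B$, it is at least
\[
P(k,[p]\setminus S)+P(k,S\setminus B)=1-P(k,B)\ge2/3,
\]
by \eqref{eq:exit}. Hence $\|P_0\|_\infty\le1$ and
$\|P_0^2\|_\infty\le1-2\omega/3$. It follows that $N=(I-P_0)^{-1}$ exists
and
\[
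\|N\|_\infty\le3/\omega\le18M.
\]
Moreover, Lemma~\ref{lem:trace}(b) gives $q(I-P_0)=q(\chi)\nu$. Since
$q(\chi)\ge q_j>0$, we obtain $\nu N=q/q(\chi)$.

\emph{Step 3: a test vector.} Let $g=h-(\e/2)\one$, so that
$\|g\|_\infty\le3/2$, and let $\lambda=\e/(108\kappa M)$. The linear map
$\psi\mapsto\lambda N(\brho g\psi)$ has norm at most
$27\lambda\kappa M=\e/4$. By the Neumann series, there is a $\psi$ with
\[
\psi=\one+\lambda N(\brho g\psi),\qquad
\|\psi-\one\|_\infty\le\frac{\e/4}{1-\e/4}\le\frac\e3.
\]
In particular, $\psi$ is positive. Using $\nu N=q/q(\chi)$,
$q_k\rho_k=\pi_k$ and $\pi(h)\le0$, we find
\[
\nu(\psi-\one)=\frac{\lambda}{q(\chi)}\sum_{k\in S}\pi_kg_k\psi_k
\le\frac{\lambda}{q(\chi)}
\Big[\pi(h)-\frac\e2\,\pi(S)+\frac32\cdot\frac\e3\,\pi(S)\Big]\le0.
\]
Applying $I-P_0$ to the equation for $\psi$ gives
$P_0\psi=\psi-\omega\chi-\lambda\brho g\psi$. Therefore
\[
P^S\psi=\psi-\lambda\brho g\psi+\nu(\psi-\one)\,\chi
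\le(\one-\lambda\brho g)\,\psi.
\]
We substitute this into \eqref{eq:dv}, and use $\log t\le t-1$ and
$\sum_kr_k\le1$:
\[
\Delta_r(u)\ge\lambda\sum_{k\in S}r_kg_k\ge\frac{\lambda\e}2.
\]
This is \eqref{eq:goal}.
\end{proof}

\section{Lower Bound: Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
We use distributions on a single input, with $C=1$. By completeness, any
score vector can be realized there. Let $K=\frac12\kappa_nn^{\theta_n}$
and $v_0=\log(nK)$. For $v\ge v_0$ and $T>0$, consider the scores
\[
u_k=0\quad(k\le n),\qquad u_k=-T\quad(n<k<p),\qquad u_p=v.
\]
Below, $o(1)$ refers to $T\to\infty$, with $p$ and $\brho$ fixed. For
$n<k<p$, every entry of the $k$th column of $P$ is at most
$e^{-T/\kappa}$. Hence $\pi_k\le\kappa e^{-T/\kappa}$, and
$\pi_p+\pi([n])=1-o(1)$ uniformly in $v$.

\emph{Step 1: a near tie.} First let $v=v_0$. Then
$1-P(p,p)=1/(1+K)+o(1)$. For $k\le n$,
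\[
\frac{\rho_k}{P(k,p)}\ge\kappa_k\big(1+ne^{-v_0/\kappa_k}\big)
\ge\kappa_n\big(1+ne^{-v_0/\kappa_n}\big)=:K'.
\]
The second inequality is trivial for $n=1$, and follows from $v_0\ge0$ for
$n\ge2$. Since $1-(1+\theta_n)/\kappa_n=\theta_n$ and
$2^{\kappa_n+1}>\kappa_n$, we have
\[
K'=\kappa_n+\kappa_nn^{\theta_n}(2/\kappa_n)^{1/\kappa_n}>1+K.
\]
The balance equation at $p$ is
$\pi_p(1-P(p,p))=\sum_{k<p}\pi_kP(k,p)/\rho_k$. It gives
\[
\frac{\pi_p}{1+K}\le\frac{\pi([n])}{K'}+o(1),
\]
so $\pi_p<\pi([n])$ for large $T$. On the other hand, for fixed $T$, we
have $\pi_p\to1$ as $v\to\infty$. By continuity, we can choose
$v=v(T)\ge v_0$ such that $0<\pi([n])-\pi_p\le1/T$. With this choice,
\begin{equation}
\label{eq:tie}
\pi_p=\frac12+o(1),\qquad\frac{1-P(p,p)}{P(p,p)}\le\frac1K+o(1).
\end{equation}
We have $\Delta_\pi(u)=0$ and $\Gamma(0)=0$, and the decision $p$ is
suboptimal under $\pi$. Thus the rule does not output $p$ on $u$. This
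holds for $c^{(n)}$ and, when $n=1$, for the deferral loss.

\emph{Step 2: a perturbation with small surrogate regret.} Fix
$\e\in(0,1]$, and let $r=(1-\e)\pi+\e\,\mathbf e_p$, where $\mathbf e_k$
is the $k$th unit vector. For either target loss, every decision other
than $p$ has regret at least $\e-o(1)$ under $r$.

Let $\lambda=(1-\e)\pi_p/r_p$, so that $1-\lambda=\e/r_p$. Let $\wt P$
agree with $P$, except that
$\wt P(p,\cdot)=\lambda P(p,\cdot)+(1-\lambda)\mathbf e_p$. Then
\begin{equation}
\label{eq:balance}
\sum_k\frac{r_k}{\rho_k}\big(\wt P(k,\cdot)-\mathbf e_k\big)
=(1-\e)\,\pi Q=0.
\end{equation}
For any $g\in\Rset^p$, the Gibbs variational inequality gives
\begin{align*}
\wt\ell_\brho(u+g,k)-\wt\ell_\brho(u,k)
&=\log\sum_jP(k,j)e^{(g_j-g_k)/\rho_k}\\
&\ge\frac{(\wt Pg-g)_k}{\rho_k}
-\mathrm{KL}\big(\wt P(k,\cdot)\,\|\,P(k,\cdot)\big).
\end{align*}
Multiply by $r_k$ and sum over $k$. The linear terms cancel by
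\eqref{eq:balance}, and only the divergence with $k=p$ is nonzero.
Bounding it by the $\chi^2$ divergence, and using $r_p\ge\pi_p$ and
\eqref{eq:tie}, we get
\[
\Delta_r(u)\le r_p(1-\lambda)^2\,\frac{1-P(p,p)}{P(p,p)}
\le\frac{2\e^2}K+o(1).
\]
Letting $T\to\infty$ shows that $\Gamma(t)\ge\e$ whenever
$t>2\e^2/K=4\e^2/(\kappa_nn^{\theta_n})$. Taking the supremum over such
$\e\in(0,1]$ proves the theorem.
\end{proof}

\section{Efficiency: Proof of Theorem~\ref{thm:efficiency}}
\label{app:efficiency}

\begin{proof}
Fix $x$ and $u=f_{w^*}(x)$. For $g\in\Rset^p$, let $\dot\pi$ be the
derivative of $\pi$ at $u$ in the direction $g$. Define
\[
H(g,g')=\sum_k\frac{\pi_k}{\rho_k^2}\,\mathrm{Cov}_{P(k,\cdot)}(g,g'),
\qquad V(g)=\sum_k\pi_k(Qg)_k^2,
\qquad J(g)=\sum_k\frac{\dot\pi_k^2}{\pi_k},
\]
and write $H(g)=H(g,g)$. The quadratic forms of $\ov H$, $\ov V$ and
$\ov J$ at $w$ are the expectations over $x$ of $H(g)$, $V(g)$ and
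$J(g)$, with $g=\Phi(x)w$. Differentiating $\pi(u)Q_ug'=0$ in the
direction $g$ gives
\begin{equation}
\label{eq:diff}
\dot\pi Qg'=-H(g,g')\qquad\text{for all }g'\in\Rset^p.
\end{equation}
Taking $g'=g$ and applying the Cauchy--Schwarz inequality, we obtain
\begin{equation}
\label{eq:cs}
H(g)^2\le J(g)V(g).
\end{equation}

\emph{Upper bound.} Let $\nu$ and $\omega$ be as in
Lemma~\ref{lem:overlap}, with $S=[p]$ and $\tau=\kappa$. Then
$\omega\ge1/(2p^\theta)$, and the matrix $P_0(k,j)=P(k,j)-\nu_j$ is
nonnegative with row sums $1-\omega$. Write $\|g\|^2=q(g^2)$, and let
\[
D=\sum_kq_k\mathrm{Var}_{P(k,\cdot)}(g)=\|g\|^2-\|Pg\|^2,\qquad
W=\|g-Pg\|^2.
\]
Then $D/\kappa\le H(g)\le D$ and $W/\kappa\le V(g)\le W$. These four
quantities do not change when a constant is added to $g$, so we may assume
$q(g)=0$. Then $q(Pg)=0$, and $Pg$ differs from $P_0g$ by a constant.
Hence
\[
\|Pg\|^2\le\|P_0g\|^2\le(1-\omega)\,q\big(P_0(g^2)\big)
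\le(1-\omega)\|g\|^2,
\]
which gives $\|g\|^2\le D/\omega$. It follows that
$W\le4\|g\|^2\le4D/\omega$. Also
$D\le2\|g\|\sqrt W\le2\sqrt{DW/\omega}$, so $D\le4W/\omega$. With
$A=8\kappa p^\theta$, we conclude that $V\le AH$ and $H\le AV$.

The range of $Q$ consists of the vectors with $\pi$-mean zero. We can
therefore choose $g'$ with $Qg'=\dot\pi/\pi$, and then $V(g')=J(g)$. By
\eqref{eq:diff},
\[
J(g)=-H(g,g')\le\sqrt{H(g)H(g')}\le\sqrt{A\,H(g)J(g)}.
\]
Thus $J\le AH$, while \eqref{eq:cs} gives $J\ge H/A$. After taking
expectations, $\ov J$ is invertible and
$\Sigma\preceq A\ov H^{-1}\preceq A^2\ov J^{-1}$.

\emph{Lower bound.} Let $p=2n$. Experts $1,\ldots,n$ have margin
$\kappa$, and the others have margin $1$. Take two equally likely inputs,
and define $f_w$ as follows.
\begin{itemize}
\item At $x_1$, expert $p$ has score $w$, and experts $1,\ldots,n$ have
score $0$.
\item At $x_2$, expert $1$ has score $w$, and experts $n+1,\ldots,p$ have
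score $0$.
\end{itemize}
All other scores equal $-T$. At each input, the direction $g=\Phi(x)$ is
the indicator of the expert with score $w$, which we call distinguished.
Let $w^*=(1+\theta)\log n$, $\sfp(\cdot|x)=\pi(f_{w^*}(x))$ and
$\beta=1/(1+n^\theta)$.

We compute the limits as $T\to\infty$. As in Appendix~\ref{app:lower},
the experts with score $-T$ have vanishing stationary mass. Since
$1-(1+\theta)/\kappa=\theta$, the distinguished expert receives
probability $1-\beta$ from a row of $P$ with margin $1$, and probability
$\beta$ from a row with margin $\kappa$. Thus, at $x_1$, the chain enters
and leaves the distinguished expert with the same probability $\beta$. At
$x_2$, both probabilities are $1-\beta$.

In either case, $q$ gives half of its mass to the distinguished expert.
Hence $\pi$ gives mass $1/(1+\kappa)$ to experts $n+1,\ldots,p$ and mass
$\kappa/(1+\kappa)$ to experts $1,\ldots,n$, so that
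$\sum_k\pi_k/\rho_k^2=1/\kappa$. Writing $H_i$ and $V_i$ for $H(g)$ and
$V(g)$ at $x_i$, we obtain
\[
H_1,H_2\to\frac{\beta(1-\beta)}\kappa,\qquad
V_1\to\frac{\beta^2}\kappa,\qquad V_2\to\frac{(1-\beta)^2}\kappa.
\]
By \eqref{eq:cs}, and since $(1-\beta)/\beta=n^\theta$,
\[
\Sigma\,\ov J\ge\frac{V_1+V_2}{(H_1+H_2)^2}
\Big(\frac{H_1^2}{V_1}+\frac{H_2^2}{V_2}\Big)
\longrightarrow\frac{(n^\theta+n^{-\theta})^2}4>\frac{n^{2\theta}}4.
\]
Any sufficiently large $T$ therefore gives the required model.
\end{proof}

\end{document}
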